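# AlphaGrad Can Climb Convex Quadratics: A Tight Error Floor for Saturated Gradient Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

AlphaGrad normalizes the gradient and applies $\tanh(\alpha\,\cdot)$ to each coordinate. Its convex guarantee assumes that the iterates stay bounded. We study the method with exact gradients and no momentum, for any fixed $\alpha>0$ and dimension $n\ge4$. The stabilizer $\epsilon$ is at most a small multiple of $L\eta$, where $L$ is the smoothness constant and $\eta$ is the step size. For an open set of initial points within $O(\eta)$ of a minimizer, we construct: (1) a quadratic with condition number at most $\kappa$ on which the loss rises from $O(L\eta^2)$ to $\Omega(\kappa L\eta^2)$ and stays there; (2) a least-squares problem on which the iterates go to infinity; (3) a smooth, strictly convex, coercive function on which the loss goes to infinity. The first bound is tight up to a factor depending on $\alpha$ and $n$. From the same initial points, normalized gradient descent and sign descent, the two limits of AlphaGrad, keep the loss at $O(L\eta^2)$ on these quadratics.

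## 1 Introduction

A normalized gradient method with constant step $\eta$ usually oscillates around the minimizer. This is considered harmless, because an oscillation of size $\eta$ costs only $O(L\eta^2)$ in loss. For normalized gradient descent on quadratics, that picture is correct [2].

AlphaGrad, proposed by Sane [1], passes the normalized gradient through a coordinate-wise saturation. For a convex $L$-smooth objective, Theorem 1 of [1] states

$$
\frac1T\sum_{t=1}^T\big(f(x_t)-f^*\big)\le \frac{D\Delta_0}{\eta T\gamma_{\min}}+\frac{DL\eta n}{2\gamma_{\min}}. \tag{1}
$$

Here $\Delta_0=f(x_1)-f^*$, $\gamma_{\min}=\tanh(\alpha)\inf_t \|\nabla f(x_t)\|/(\|\nabla f(x_t)\|+\epsilon)$, and $D$ is an assumed bound on every $\|x_t-x^*\|$.

One might hope to remove that assumption, or to improve the last term to $O(L\eta^2)$. Sane also raises the prospect of better guarantees under strong convexity. We show that the first two improvements are impossible even on quadratics, and we determine the error floor under strong convexity.

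The lower bounds concern the momentum-free iteration analyzed in [1]. They require $n\ge4$ and $\epsilon\le cL\eta$, and they hold on an open set of initial points. Constants may depend on $\alpha$ and $n$. Our contributions are as follows.

1. **Climbing.** For every $\alpha>0$, AlphaGrad can start within $O(\eta)$ of the minimizer of a strongly convex quadratic, move to distance $\Omega(\kappa\eta)$, and never return. Averaging the iterates does not help. Bound (1) is attained up to a constant (Theorem 1 and Corollary 1).
2. **Divergence.** The boundedness assumption fails on a least-squares problem. With $\epsilon=0$, it also fails for slowly decaying, non-summable steps. On a coercive convex function, the loss itself can diverge (Theorem 2).
3. **Upper bounds.** The floor $\kappa L\eta^2$ is the worst possible under strong convexity (Theorem 3). Normalized steepest descent, in any norm, cannot climb a convex quadratic in this way (Theorem 4).

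The mechanism is an attracting oscillation of period four whose saturated directions sum to zero, while its normalized gradients do not. A weakly coupled coordinate lies in the linear range of $\tanh$. It responds to the second sum, so it is pushed the same way in every period.

Section 2 fixes the setting and Section 3 contains the proofs. Section 4 compares the results with earlier work, and Section 5 lists open questions.

## 2 Saturated Normalization: Mathematical Formulation

Norms are Euclidean unless stated otherwise, and scalar functions act on vectors coordinate-wise. We write $\hat g=g/\|g\|$. The iteration is

$$
x_{t+1}=x_t-\eta_t\,\Phi_\epsilon(\nabla f(x_t)),\qquad \Phi_\epsilon(g)=\varphi\!\left(\frac{g}{\|g\|+\epsilon}\right), \tag{2}
$$

with $\epsilon\ge0$ and $\Phi_0(0)=0$.

**Assumption 1 (Saturating Transformation).** The function $\varphi:\mathbb R\to\mathbb R$ is smooth and odd, with $\varphi'>0$ on $[0,1)$, $\varphi''<0$ on $(0,1)$, and $\varphi(1)\le1$. We put $\alpha=\varphi'(0)$.

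This assumption is in force throughout. The condition $\varphi(1)\le1$ only fixes the scale of $\eta$. The assumption covers:

- AlphaGrad, $\varphi(z)=\tanh(\alpha z)$, for every $\alpha>0$.
- The hybrid rule proposed in [1], $\lambda\tanh(\beta z)+(1-\lambda)z$, for $\beta>0$ and $0<\lambda\le1$.
- The looped rule proposed in [1], $\sin(k\tanh(\beta z))$, for $\beta>0$ and $0<k\le\pi/2$.
- Any positive finite number of cubic Newton–Schulz steps $z\mapsto(3z-z^3)/2$. On diagonal matrices, (2) is then momentum-free Muon with Frobenius normalization.

Iteration (2) normalizes the full gradient, as does the analysis in [1]. The examples transfer to tensor-wise normalization by placing them in one tensor of an objective that is separable across tensors.

## 3 Lower Bound Analysis

Take $f(x)=\frac12x^\top Hx$ with $H\succ0$, and let $\eta=1$ and $\epsilon=0$. The gradient then evolves by

$$
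\Gamma_H(g)=g-H\varphi(\hat g).
$$

An *attracting cycle* of $H$ consists of nonzero vectors $g_0,\dots,g_3$ such that $\Gamma_H(g_j)=g_{j+1}$, with indices modulo 4, and $D\Gamma_H^4(g_0)$ has spectral radius below one. By the implicit function theorem, such a cycle persists and varies smoothly under small smooth perturbations of the map.

Every cycle satisfies $\sum_j\varphi(\hat g_j)=0$, since $H$ is invertible. We call

$$
\ell=\sum_{j=0}^3\hat g_j
$$

the *bias* of the cycle. Lemmas 1–3 construct an attracting cycle with nonzero bias. Lemma 4 converts the bias into motion.

### 3.1 Key Lemmas

**Lemma 1 (A Planar Cycle).** There are a $2\times2$ matrix $H_2\succ0$ and nonzero vectors $y_0(a),y_1(a)$, smooth in $a$ near $1$, with the following properties. Write $\Gamma^a(y)=y-H_2\varphi(a\hat y)$.

1. $\Gamma^a(y_0)=y_1$ and $\Gamma^a(y_1)=-y_0$.
2. At $a=1$, the matrix $M=D\Gamma^1(y_1)D\Gamma^1(y_0)$ has spectral radius below one.
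3. The unit vectors $\hat y_0$ and $-\hat y_1$ are distinct and have positive entries.
4. The function $S(a)=(\|y_0(a)\|+\|y_1(a)\|)/a$ satisfies $S'(1)<0$.

*Proof.* Let $u=(4/5,3/5)$ and $d=(-3/5,4/5)$. They form a positively oriented orthonormal basis. Put $v(\theta)=(u+\theta d)/\sqrt{1+\theta^2}$, and let $\psi(\theta)=(A(\theta),B(\theta))^\top$ be the coordinates of $\varphi(av(\theta))$ in this basis. Omitted arguments mean $\theta=0$.

*Step 1: four signs.* Let $D_i=\varphi'(au_i)>0$. Since $v'(0)=d$ and $v''(0)=-u$, the first two derivatives of $\varphi(av_i(\theta))$ at zero are $aD_id_i$ and $-aD_ik_i$, where

$$
k_i=u_i-a\varphi''(au_i)d_i^2/D_i>0 .
$$

It follows that

$$
\begin{aligned}
A&=u_1\varphi(au_1)+u_2\varphi(au_2)>0,\\
A'&=au_1u_2(D_2-D_1)>0,\\
W:=\det(\psi,\psi')&=a\big(u_1D_2\varphi(au_1)+u_2D_1\varphi(au_2)\big)>0,\\
K:=\det(\psi',\psi'')&=a^2D_1D_2(k_1u_1+k_2u_2)>0 .
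\end{aligned}
$$

The second inequality uses strict concavity. It fails for normalized gradient descent, where $A'=0$.

*Step 2: existence.* Set $H_2=uu^\top+\delta dd^\top$ with $\delta>0$ small. At a position $x=su+wd$ with $s\ne0$, the step is $-\operatorname{sign}(s)\,\psi(\delta w/s)$.

Write $\psi[\theta,\vartheta]=\int_0^1\psi'(\vartheta+r(\theta-\vartheta))\,dr$ for the divided difference, and likewise for $A$ and $B$. Consider the equations

$$
\theta=\delta\,\frac{B[\theta,\vartheta]}{A[\theta,\vartheta]},\qquad
\vartheta=\delta\,\frac{B(\theta)+B(\vartheta)}{A(\theta)+A(\vartheta)}. \tag{3}
$$

Both denominators are positive near zero. The implicit function theorem gives a solution that is smooth in $(\delta,a)$ near $(0,1)$, with

$$
\theta=\delta\frac{B'}{A'}+O(\delta^2),\qquad \vartheta=\delta\frac BA+O(\delta^2),\qquad \theta-\vartheta=\frac{\delta W}{AA'}+O(\delta^2).
$$

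Define the positions

$$
X_0=\tfrac12\big(\psi(\theta)-\psi(\vartheta)\big),\qquad X_1=-\tfrac12\big(\psi(\theta)+\psi(\vartheta)\big).
$$

Their first coordinates are $s_0$ and $-s_1$, where

$$
s_0=\tfrac12A'\,(\theta-\vartheta)(1+O(\delta))>0,\qquad s_1=A+O(\delta)>0 .
$$

By (3), the ratio $\delta w/s$ equals $\theta$ at $X_0$ and $\vartheta$ at $X_1$. Hence $X_0$ is mapped to $X_0-\psi(\theta)=X_1$, and $X_1$ is mapped to $X_1+\psi(\vartheta)=-X_0$. The corresponding gradients are

$$
y_0=s_0(u+\theta d),\qquad y_1=-s_1(u+\vartheta d).
$$

This proves properties 1 and 3.

The expression $S=(s_0\sqrt{1+\theta^2}+s_1\sqrt{1+\vartheta^2})/a$ is smooth in $(\delta,a)$, including at $\delta=0$. There it equals $\sum_iu_i\varphi(au_i)/a$, whose derivative in $a$ is negative by strict concavity. Property 4 follows for small $\delta$.

*Step 3: stability.* Passing to position coordinates shows that $M$ is similar to $(I-N_1)(I-N_0)$, with rank-one matrices

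$$
N_0=\frac{1}{s_0}\psi'(\theta)\,(-\theta,\ \delta),\qquad N_1=\frac1{s_1}\psi'(\vartheta)\,(-\vartheta,\ \delta).
$$

Using (3) and $\psi[\theta,\vartheta]=\psi'(\theta)-\frac12(\theta-\vartheta)\psi''+O(\delta^2)$, we obtain

$$
\operatorname{tr}N_0=\frac{\delta\det(\psi[\theta,\vartheta],\psi'(\theta))}{s_0\,A[\theta,\vartheta]}=\frac{\delta K}{A'^2}+O(\delta^2),\qquad
\operatorname{tr}N_1=\frac{\delta W}{A^2}+O(\delta^2).
$$

Thus $\det M=(1-\operatorname{tr}N_0)(1-\operatorname{tr}N_1)$ is below one and tends to one as $\delta\to0$.

Next, $I-M$ is similar to $N_0+N_1(I-N_0)$. The row $(-\vartheta,\delta)(I-N_0)$ differs from $(-\vartheta,\delta)$ by a multiple of $(-\theta,\delta)$. Therefore

$$
\det(I-M)=\frac{\det(\psi'(\theta),\psi'(\vartheta))\;\delta(\vartheta-\theta)}{s_0s_1}
=\frac{\delta K(\theta-\vartheta)^2}{s_0s_1}(1+O(\delta)).
$$

This is positive and $O(\delta^2)$. Since $\operatorname{tr}M=1+\det M-\det(I-M)$, small $\delta$ gives

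$$
0<\operatorname{tr}M<1+\det M<2 .
$$

Both eigenvalues therefore lie in the open unit disc. Fix such a $\delta$. ∎

The planar cycle is centrally symmetric, so its bias is zero. We first remove that symmetry by adding a coordinate that oscillates with period two.

**Lemma 2 (Symmetry Breaking).** For small $b>0$, put

$$
a=\sqrt{1-b^2},\qquad \lambda(b)=S(a)\frac{b}{\varphi(b)},\qquad R=\operatorname{diag}(-1,-1,1).
$$

Then $H_2\oplus\lambda(b)$ has the attracting cycle

$$
g_0=\Big(y_0(a),\ \tfrac ba\|y_0(a)\|\Big),\quad g_1=\Big(y_1(a),\ -\tfrac ba\|y_1(a)\|\Big),\quad g_2=Rg_0,\quad g_3=Rg_1 .
$$

*Proof.* We have $\hat g_0=(a\hat y_0,b)$ and $\hat g_1=(a\hat y_1,-b)$. The first two coordinates therefore follow Lemma 1. The third changes alternately by $\mp\lambda(b)\varphi(b)=\mp bS(a)$. So the four vectors form a cycle.

For stability, treat $\lambda$ as a free parameter and set $F=R\circ\Gamma_{H_2\oplus\lambda}^2$. The map $\Gamma_{H_2\oplus\lambda}$ commutes with $R$, so $F^2$ is its fourth iterate. It suffices to show that $DF(g_0)$ has spectral radius below one.

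The plane $z=0$ is invariant. Near $(y_0(1),0)$ we can thus write

$$
F(y,z)=\big(G(y,z,\lambda),\ z\,m(y,z,\lambda)\big)
$$

with smooth $G$ and $m$. At $(y_0(1),0)$ we have $G_y=-M$ and

$$
m=\Big(1-\frac{\alpha\lambda}{\|y_0(1)\|}\Big)\Big(1-\frac{\alpha\lambda}{\|y_1(1)\|}\Big).
$$

At $\lambda=\lambda(0)=S(1)/\alpha$, this gives $m=1$ and $m_\lambda=\alpha(\|y_0(1)\|^{-1}+\|y_1(1)\|^{-1})>0$.

Since $I+M$ is invertible, the equation $y=G(y,z,\lambda)$ has a locally unique smooth solution $Y(z,\lambda)$, and $Y(0,\lambda)=y_0(1)$. Put $\bar m(z,\lambda)=m(Y(z,\lambda),z,\lambda)$. Then $\bar m_\lambda>0$ near $(0,\lambda(0))$.

Let $z(b)$ be the third coordinate of $g_0$. For small $b>0$ we have $z(b)>0$ and $z'(b)>0$. We also have $\lambda'(b)>0$, because $S'<0$, $da/db<0$, and $b/\varphi(b)$ is increasing. Differentiating the identity $\bar m(z(b),\lambda(b))=1$ now gives $\bar m_z<0$. By the Schur complement formula,

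$$
\det\big(I-DF(g_0)\big)=\det(I-G_y)\cdot(-z\,\bar m_z)>0 .
$$

As $b\to0$, two eigenvalues of $DF(g_0)$ tend to those of $-M$, so they lie inside the unit disc. The third is simple and real, and tends to $1$. The determinant is positive, so this eigenvalue is below $1$. ∎

*Remark.* The last argument is the classical exchange of stability at a simple bifurcation [3]. Strict concavity of $\varphi$ puts the new branch on the stable side.

**Lemma 3 (A Biased Cycle).** In every dimension at least three, some $H\succ0$ has an attracting cycle with nonzero bias.

*Proof.* Fix a small $b>0$. For small $h\in\mathbb R^2$, the matrix

$$
H=\begin{pmatrix}H_2&h\\ h^\top&\lambda(b)\end{pmatrix}
$$

is positive definite and has an attracting cycle close to that of Lemma 2. Suppose that its bias vanishes for all small $h$.

Fix $i\in\{1,2\}$ and put $e_i=\hat g_{0,i}+\hat g_{2,i}=-(\hat g_{1,i}+\hat g_{3,i})$. By oddness and the mean value theorem,

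$$
0=\sum_j\varphi(\hat g_{j,i})=e_i\big(\varphi'(\zeta_0)-\varphi'(\zeta_1)\big),
$$

where $\zeta_j\to a\hat y_{j,i}$ as $h\to0$. By property 3 of Lemma 1, these two limits have different absolute values in $(0,1)$. Hence $e_i=0$ for small $h$.

The vectors $\hat g_j$ have unit length and sum to zero, and their third coordinates keep their signs. They must therefore have the form

$$
(p,\beta),\qquad(q,-\beta),\qquad(-p,\beta),\qquad(-q,-\beta).
$$

Write $r_j=\|g_j\|$, $P=\varphi(p)$ and $Q=\varphi(q)$. The cycle equations give

$$
g_0-g_2=H(P+Q,0),\qquad g_1-g_3=H(Q-P,0),
$$

$$
g_0-g_1+g_2-g_3=H(0,2\varphi(\beta)).
$$

Take the third coordinate of the first two equations and the planar part of the last:

$$
(r_0-r_2)\beta=\langle h,P+Q\rangle,\qquad -(r_1-r_3)\beta=\langle h,Q-P\rangle,
$$

$$
(r_0-r_2)p-(r_1-r_3)q=2\varphi(\beta)h .
$$

Eliminating the $r_j$ yields

$$
Zh=2\beta\varphi(\beta)h,\qquad Z=p(P+Q)^\top+q(Q-P)^\top .
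$$

Divide by $\|h\|$ and let $h\to0$ along each ray. This shows that $Z=2b\varphi(b)I$ at $h=0$.

As $b\to0$, the right side tends to zero. The left side has a nonzero limit, because the limits of $p$ and $q$ are linearly independent and the limit of $Q-P$ has negative entries. For small enough $b$ this is a contradiction, so some $h$ gives nonzero bias.

In higher dimension, use $H\oplus\lambda_1I$ and pad the cycle with zeros. The additional eigenvalues of the period map equal $\prod_j(1-\alpha\lambda_1/r_j)$, which lies in $(0,1)$ for small $\lambda_1>0$. ∎

Now fix $n\ge4$, and take $H$, $g_j$ and $\ell\neq0$ from Lemma 3 in dimension $n-1$. For $x=(y,\xi)\in\mathbb R^{n-1}\times\mathbb R$ and a smooth convex function $V$, define

$$
f_V(y,\xi)=\tfrac12(y-\tau\xi\ell)^\top H(y-\tau\xi\ell)+V(\xi). \tag{4}
$$

This is a tilted valley whose floor has height $V(\xi)$. Along a run of (2), introduce the rescaled quantities

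$$
w_t=\frac{H(y_t-\tau\xi_t\ell)}{\eta_t},\qquad \sigma_t=\frac{V'(\xi_t)}{\eta_t}.
$$

**Lemma 4 (Drift Along the Valley).** There are constants $\tau,\omega,\zeta>0$ and $0<\sigma_-<\sigma_+$, and a vector $w^*$, all independent of $V$, with the following property. Suppose that $\|w_1-w^*\|\le\zeta$, that $|\sigma_1|\le\zeta$, and that for all $t$,

$$
\epsilon/\eta_t\le\zeta,\qquad |\eta_t/\eta_{t+1}-1|\le\zeta,\qquad|\sigma_{t+1}-\sigma_t|\le\zeta . \tag{5}
$$

Let $t\equiv1\pmod 4$, and assume $|\sigma_i|\le2\sigma_+$ for all $i\le t$. Then $w_t,\dots,w_{t+3}$ lie in a fixed compact set that excludes zero, and

$$
\xi_{t+4}-\xi_t\ge\omega\eta_t\quad\text{if }\sigma_t\le\sigma_-,\qquad\qquad \xi_{t+4}-\xi_t\le0\quad\text{if }\sigma_t\ge\sigma_+ .
$$

*Proof.* The gradient is $\eta_t(w_t,\ \sigma_t-\tau\langle\ell,w_t\rangle)$. Let $(P_t,\pi_t)=\Phi_{\epsilon/\eta_t}(w_t,\ \sigma_t-\tau\langle\ell,w_t\rangle)$. Then (2) becomes

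$$
w_{t+1}=\frac{\eta_t}{\eta_{t+1}}\big(w_t-H(P_t-\tau\pi_t\ell)\big),\qquad \xi_{t+1}=\xi_t-\eta_t\pi_t . \tag{6}
$$

*Step 1: frozen slope.* Let $\Gamma_{\tau,\sigma}$ be the map on $w$ in (6) with $\epsilon=0$, constant steps, and $\sigma_t$ held at $\sigma$. Then $\Gamma_{0,0}=\Gamma_H$.

Choose a norm $|\cdot|_*$ in which $D\Gamma_H^4(g_0)$ is a strict contraction, and a small closed ball $\mathcal B$ about $g_0$ in that norm. For all small $(\tau,\sigma)$, the map $\Gamma^4_{\tau,\sigma}$ sends $\mathcal B$ into its interior with a common Lipschitz constant $\chi<1$. Its intermediate iterates stay away from zero, and its fixed point $w^*(\tau,\sigma)$ is smooth.

Let $\nu(\tau,\sigma)=-\sum_j\pi_j$, summed over the four steps of this cycle. Since $\varphi(z)=\alpha z+O(z^3)$,

$$
\nu(\tau,\sigma)=\alpha\tau\|\ell\|^2-\alpha\sigma\sum_j\frac1{\|g_j\|}+O(\tau^2+\sigma^2). \tag{7}
$$

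Choose $\sigma_+>0$ small, and then $\tau>0$ smaller. The contraction property then holds for $|\sigma|\le2\sigma_+$. By smoothness and (7), $\nu(\tau,\cdot)$ is decreasing on that interval, with $\nu(\tau,0)>0>\nu(\tau,\sigma_+)$. Pick $\sigma_-\in(0,\sigma_+)$ with $\nu(\tau,\sigma_-)>0$, and set

$$
\omega=\tfrac12\min\{\nu(\tau,\sigma_-),\,-\nu(\tau,\sigma_+)\},\qquad w^*=w^*(\tau,0).
$$

*Step 2: tracking.* Suppose $w_t\in\mathcal B$ and $|\sigma_t|\le2\sigma_+$. Smoothness and (5) give $w_{t+4}=\Gamma^4_{\tau,\sigma_t}(w_t)+O(\zeta)$, uniformly. Hence the error $e_t=|w_t-w^*(\tau,\sigma_t)|_*$ satisfies

$$
e_1=O(\zeta),\qquad e_{t+4}\le\chi e_t+O(\zeta).
$$

For small $\zeta$, induction gives $e_t=O(\zeta)$ and $w_t\in\mathcal B$ at every time considered in the lemma, with constants independent of $t$. Summing the second equation in (6) over four steps gives

$$
\xi_{t+4}-\xi_t=\eta_t\big(\nu(\tau,\sigma_t)+O(\zeta)\big).
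$$

Choose $\zeta$ so that the error term is at most $\omega$ in absolute value. ∎

### 3.2 Lower Bound Theorem (Strongly Convex Case)

All our examples use the nonempty bounded open set

$$
U=\{(y,\xi):\ 4<\xi<5,\ \ \|H(y-\tau\xi\ell)-w^*\|<\zeta\}.
$$

This set and the positive constants $c,C,\kappa_0$ below depend only on $\varphi$ and $n$.

**Theorem 1 (Climbing a Quadratic).** Let $n\ge4$, $L>0$ and $\kappa\ge\kappa_0$. There is a quadratic $f$, with minimum $f(0)=0$ and $(L/\kappa)I\preceq\nabla^2f\preceq LI$, with the following property. For every constant step $\eta>0$, every $0\le\epsilon\le cL\eta$ and every $x_1\in\eta U$, the iterates of (2) satisfy

$$
c\eta\min\{t,\kappa\}\le\|x_t\|\le C\kappa\eta,\qquad cL\eta\le\|\nabla f(x_t)\|\le CL\eta\qquad(t\ge1).
$$

Moreover, $f(x_1)\le CL\eta^2$, whereas for all $t\ge\kappa$,

$$
f(x_t)\ge c\kappa L\eta^2\qquad\text{and}\qquad f\Big(\frac1t\sum_{i=1}^tx_i\Big)\ge c\kappa L\eta^2 .
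$$

*Proof.* Let $E(y,\xi)=(y-\tau\xi\ell,\xi)$ and $L_0=\|H\|\|E\|^2$. Whenever $0\le V''\le\lambda_{\min}(H)$,

$$
V''(\xi)\,\|E^{-1}\|^{-2}I\preceq\nabla^2f_V\preceq L_0I. \tag{8}
$$

Multiplying the objective by $L/L_0$ has the same effect on (2) as multiplying $\epsilon$ by $L_0/L$. We may therefore assume $L=L_0$.

Take $V(\xi)=\mu\xi^2/2$ with $\mu=L_0\|E^{-1}\|^2/\kappa$. Choose $\kappa_0$ so that

$$
\mu\le\min\{\lambda_{\min}(H),\ \zeta/5,\ \sigma_-/14\}.
$$

The Hessian bounds follow from (8).

We have $\sigma_t=\mu\xi_t/\eta$ and $|\pi_t|\le1$. Thus $4\mu<\sigma_1<5\mu$ and $|\sigma_{t+1}-\sigma_t|\le\mu$. Lemma 4 applies once $cL_0\le\zeta$.

Consider the blocks of four steps that start at the times $4k+1$. As long as $|\sigma|\le2\sigma_+$:

- A block starting at or below $\sigma_-$ raises $\sigma$ by at least $\omega\mu$.
- A block starting at or above $\sigma_+$ does not raise $\sigma$.
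- No block changes $\sigma$ by more than $4\mu$.

Induction on $k$ gives

$$
\min\{(4+k\omega)\mu,\ \sigma_--4\mu\}\le\sigma_{4k+1}\le\sigma_++4\mu .
$$

Within a block, $\sigma$ moves by at most $3\mu$. It therefore stays in $(0,2\sigma_+]$, which closes the induction. We conclude that

$$
\eta\min\Big\{1+\omega\Big\lfloor\frac{t-1}4\Big\rfloor,\ \frac{\sigma_-}{2\mu}\Big\}\le\xi_t\le\frac{2\sigma_+\eta}{\mu}.
$$

Together with the upper and lower bounds on $\|w_t\|$, this gives the bounds on $\|x_t\|$ and $\|\nabla f(x_t)\|$.

For $t\ge\kappa$, both $\xi_t$ and $\frac1t\sum_{i\le t}\xi_i$ are at least a constant times $\kappa\eta$. The lower bounds on the loss follow from $f(y,\xi)\ge\mu\xi^2/2$. Finally, $f(x_1)\le L\|x_1\|^2/2\le CL\eta^2$, because $U$ is bounded. ∎

**Corollary 1 (Bound (1) Is Attained).** Fix $\alpha>0$ and $n\ge4$. There is a constant $c_1>0$ such that the following holds whenever

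$$
\eta\le c_1D,\qquad \epsilon\le c_1L\eta,\qquad T\ge D/\eta .
$$

There are an $L$-smooth strongly convex quadratic and an open set of initial points from which AlphaGrad stays within $D$ of the minimizer and

$$
\frac1T\sum_{t=1}^T\big(f(x_t)-f^*\big)\ge c_1LD\eta .
$$

On these runs, the right side of (1) is $O(LD\eta)$.

*Proof.* Assume $C\ge2$ and apply Theorem 1 with $\kappa=D/(C\eta)$. Then $T\ge2\kappa$, so at least half of the iterates have loss at least $c\kappa L\eta^2=(c/C)LD\eta$. The same theorem gives $\Delta_0\le CL\eta^2$ and $\gamma_{\min}\ge\frac12\tanh\alpha$. ∎

In particular, take steps proportional to $T^{-1/2}$, as in [1]. The resulting rate $T^{-1/2}$ cannot be improved on quadratics as long as $\epsilon\le c_1L\eta$.

### 3.3 Divergence Theorem (Convex Case)

**Theorem 2 (Unbounded Iterates and Unbounded Loss).** Let $n\ge4$ and $L>0$.

**(a)** There is an $L$-smooth function $f(x)=\frac12\|Ax\|^2$, with $A$ of rank $n-1$, with the following property. For every schedule with $1\le\eta_t/\eta_{t+1}\le1+c$, every $0\le\epsilon\le cL\inf_t\eta_t$, and every $x_1\in\eta_1U$,

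$$
\|x_t\|\ge c\sum_{i=1}^t\eta_i\qquad(t\ge1).
$$

**(b)** For every $\eta_0>0$, there is an $L$-smooth, strictly convex, coercive function $f$, minimized at $0$, with the following property. For every constant step $\eta\ge\eta_0$, every $0\le\epsilon\le cL\eta$, and every $x_1\in\eta U$,

$$
\liminf_{t\to\infty}\frac{f(x_t)-f^*}{t}\ge cL\eta_0\eta .
$$

*Proof.* As before, assume $L=L_0$.

(a) Take $V=0$. Then $\sigma_t=0$ for all $t$, and Lemma 4 gives $\xi_{4k+5}-\xi_{4k+1}\ge\omega\eta_{4k+1}$ for every $k$. The steps are nonincreasing, so for $4k+1\le t\le4k+4$,

$$
\xi_t\ge4\eta_1+\frac\omega4\sum_{i=1}^{4k}\eta_i-3\eta_1\ge\frac{\min\{1,\omega\}}4\sum_{i=1}^t\eta_i .
$$

(b) Take $V(\xi)=\rho\eta_0\sqrt{\eta_0^2+\xi^2}$ with $\rho=\min\{\zeta,\sigma_-,\lambda_{\min}(H)\}$. Then $|V'|\le\rho\eta_0$ and $0<V''\le\rho$. The function $f_V$ is coercive, and by (8) it is strictly convex and $L_0$-smooth.

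For $\eta\ge\eta_0$, we have $|\sigma_t|\le\rho$ and $|\sigma_{t+1}-\sigma_t|\le\rho$. The argument of (a) therefore gives $\xi_t\ge\frac14\min\{1,\omega\}\eta t$. The claim follows from $f(x_t)-f^*\ge\rho\eta_0(\xi_t-\eta_0)$. ∎

*Remark.* Part (a) uses one objective for all constant steps. When $\epsilon=0$, it also covers $\eta_t\propto(t+t_0)^{-p}$ for $0<p\le1$ and $t_0\ge1/c$. Square-summable steps therefore do not ensure bounded iterates.

### 3.4 Upper Bounds

The next theorem shows that Theorem 1 has the right order in $\kappa$, $L$ and $\eta$.

**Theorem 3 (Error Floor).** Let $f$ be $L$-smooth and $(L/\kappa)$-strongly convex. For every initial point, every constant step $\eta>0$ and every $\epsilon\ge0$, the iterates of (2) satisfy

$$
f(x_t)-f^*\le\alpha^2\kappa L\eta^2
$$

for all sufficiently large $t$.

*Proof.* Concavity gives $\varphi(1)|z|\le|\varphi(z)|\le\alpha|z|$ on $[-1,1]$. For $g=\nabla f(x_t)\neq0$ and $N=\|g\|$, it follows that

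$$
\langle g,\Phi_\epsilon(g)\rangle\ge\frac{\varphi(1)N^2}{N+\epsilon},\qquad \|\Phi_\epsilon(g)\|^2\le\frac{\alpha\langle g,\Phi_\epsilon(g)\rangle}{N+\epsilon}\le\alpha^2 .
$$

For $\tanh$, the first inequality is Lemma 2 of [1]. Smoothness now gives

$$
f(x_{t+1})\le f(x_t)-\eta\langle g,\Phi_\epsilon(g)\rangle\Big(1-\frac{\alpha L\eta}{2(N+\epsilon)}\Big). \tag{9}
$$

If $N\ge\alpha L\eta$, the loss falls by at least a fixed positive amount. This cannot continue forever.

If $N<\alpha L\eta$, strong convexity gives $f(x_t)-f^*\le\alpha^2\kappa L\eta^2/2$. The next step then raises the loss by at most $\alpha^2L\eta^2/2$. From the first such time onward, the claimed bound holds by induction. ∎

Neither limit of AlphaGrad can climb a quadratic. The proof adapts the two-step energy used for symmetric threshold networks [4].

**Theorem 4 (Steepest Descent Does Not Climb).** Let $f(x)=\frac12x^\top Qx$ with $0\preceq Q\preceq LI$. Let $\mathcal K=-\mathcal K$ be a nonempty compact set of vectors of length at most $r$. Suppose that $x_{t+1}=x_t-\eta d_t$, where $d_t$ maximizes $\langle\nabla f(x_t),\cdot\rangle$ over $\mathcal K$. Then

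$$
\sqrt{f(x_t)}\le\sqrt{f(x_1)}+r\eta\sqrt{L/2}\qquad(t\ge1).
$$

*Proof.* Put $\mathcal E_t=x_t^\top Qx_{t+1}$. Since $-d_t\in\mathcal K$,

$$
\mathcal E_{t+1}-\mathcal E_t=-\eta\langle Qx_{t+1},d_{t+1}+d_t\rangle\le0 .
$$

Let $a_t=\sqrt{2f(x_t)}$. Then $\mathcal E_t=a_t^2-\eta\langle Qx_t,d_t\rangle$ and $0\le\langle Qx_t,d_t\rangle\le r\sqrt L\,a_t$. Hence

$$
a_t(a_t-r\eta\sqrt L)\le\mathcal E_t\le\mathcal E_1\le a_1^2,
$$

which implies $a_t\le a_1+r\eta\sqrt L$. ∎

Normalized gradient descent has $r=1$, and sign descent has $r=\sqrt n$. On the objective and initial points of Theorem 1, both keep the loss at $O(L\eta^2)$ forever, uniformly in $\kappa$.

### 3.5 Discussion of the Results

For fixed $\alpha$ and $n\ge4$, with $\kappa\ge\kappa_0$ and $\epsilon\le cL\eta$, Theorems 1 and 3 identify the worst-case limiting loss as $\Theta(\kappa L\eta^2)$. Throughout the climb, the gradient norm stays of order $L\eta$. The examples are therefore consistent with the finite-horizon stationarity bound of [1], which cannot detect the deterioration.

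Some restriction on $\epsilon$ is necessary. By (9), the loss never increases when $\epsilon\ge\alpha L\eta/2$, so our condition has the right order.

The results have three limitations. The constants arise from successive small perturbations, and we have not estimated them. The set $\eta U$ is open but shrinks with $\eta$, so we make no claim about typical initializations. Finally, the momentum variant of [1] is not covered.

## 4 Related Work

### 4.1 Comparison with Existing Results

**Normalized gradient descent.** Arora, Li and Panigrahi [2] analyze its period-two oscillation on quadratics, and its drift along a manifold of minimizers toward lower sharpness. A period-two orbit that moves slowly down a sloped valley appears in [5]. *Difference:* our drift occurs with a constant Hessian, and it points uphill.

**Constant-step spectral methods.** These are the closest negative results on quadratics. Gonon, Muşat and Boumal [6] show that exact Muon can be confined to a lattice that misses the minimizer. Jawanpuria, Garai and Mishra [7] show that Newton–Schulz updates normalized by the gradient norm alone fail to converge at any constant step. *Difference:* those failures come from steps whose length does not vanish. In Theorem 1, the iterates reach a distance of order $\kappa$ steps from the minimizer, after starting within a bounded number of steps of it.

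**Sign descent and Muon on nonsmooth problems.** Karimireddy et al. [8] give nonsmooth and stochastic counterexamples for sign descent. Parshakova et al. [9] give convex Lipschitz counterexamples for Muon. *Difference:* our objectives are smooth and our gradients are exact. Sign descent can stall in a narrow quadratic valley, but Theorem 4 prevents it from climbing one.

**Longer cycles.** Higher-period orbits on quadratics have been reported for RMSProp [10] and for nonlinear momentum methods [11]. Li [12] uses a contracting four-cycle of a rescaled iteration to attract stochastic subgradient methods to a nonminimizing point. Lemma 4 uses a similar rescaling. Directed motion produced by an asymmetric oscillation is known in physics as the ratchet effect [13]. *Difference:* here a memoryless, noise-free rule generates the oscillation on a convex quadratic.

### 4.2 Comparison Summary

The table concerns constant steps on strongly convex quadratics, started within $O(\eta)$ of the minimizer. The last row requires $n\ge4$, $\kappa\ge\kappa_0$ and $\epsilon\le cL\eta$. Constants may depend on $n$ and $\varphi$.

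| Method | Worst-case limiting loss | Source |
|---|---|---|
| Normalized gradient descent | $O(L\eta^2)$ | [2], Theorem 4 |
| Sign descent | $O(L\eta^2)$ | Theorem 4 |
| AlphaGrad, or any rule satisfying Assumption 1 | $\Theta(\kappa L\eta^2)$ | Theorems 1 and 3 |

## 5 Further Questions

We do not know whether dimension three suffices, or how the best constant in Theorem 1 depends on $\alpha$ and $n$. It also remains open whether climbing persists at the momentum values recommended in [1], and whether it can occur from a fixed initial distribution with probability bounded away from zero as $\eta\to0$.

## 6 Final Remarks

AlphaGrad interpolates between two rules that cannot climb a convex quadratic, and it does not inherit that property. In dimension at least four, without momentum and with a small stabilizer, every steepness admits an attracting oscillation that carries the iterates uphill. In this regime, the boundedness assumption behind (1) cannot be dropped, and the term $LD\eta$ cannot be improved in order.
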